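# Reconciling Multiple Networks from Random Anchors: Approximation Schemes in Fixed Dimension up to Squared Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Embedding methods reconcile social networks by placing all accounts in a joint latent space and grouping nearby accounts into individuals. For three or more networks the grouping step is NP-hard, and for squared distances only constant-factor approximations were known. This paper shows that an arbitrarily small constant fraction of known individuals changes the complexity of this step. Fix the number of networks and the dimension, and charge the $p$-th power of the distance between accounts of one individual. Suppose that each true individual is revealed independently with a known constant probability $\theta>0$. For every embedding, every ground truth and every fixed $\varepsilon>0$, we find, with probability $1-\varepsilon$, a consistent reconciliation costing at most $1+\varepsilon$ times the ground truth. The time is polynomial for $1\le p<2$ and quasi-polynomial for $p=2$. Partial overlap is allowed, with a penalty for missing accounts. Two lower bounds, both for three networks in $\mathbb R^3$, explain the hypotheses. Without revealed individuals, no $p>1$ admits a polynomial-time approximation scheme unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For $p>2$ and small constant $\theta$, even a quasi-polynomial scheme is impossible under randomized Gap-ETH.

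**Index Terms**—network reconciliation, anchor links, multidimensional assignment, approximation scheme, hardness of approximation

## 1 INTRODUCTION

One person often holds accounts on several social networks, and reconciliation asks which accounts share an owner. Zhang, Sun, Su, Qu and Li [1] approach this task by embedding all networks in one space and comparing accounts by squared distance. A few known correspondences, called *anchors*, supervise the embedding. Their scalable framework, MASTER+, splits the accounts into overlapping clusters and treats the clusters separately. In their experiments, splitting loses little accuracy, and most of the benefit of supervision appears by a training ratio of 2%.

Theory has not accounted for either observation. Even when the embedding is given, it leaves three gaps:

- **Consistency:** Nearest-neighbor lists do not partition the accounts into individuals. Finding the best partition is a multidimensional assignment problem. For $M$ fully overlapping networks and squared distances, the known ratios are $5/2-3/M$ [3] and $2$ [4].
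- **Supervision:** Fixing a random $\theta$ fraction of the individuals and running a factor-2 algorithm on the rest only guarantees $2-\theta$.
- **Decomposition:** A cluster boundary cuts some individuals. One surplus account in a cluster can force a long chain of reassignments, so the loss is not controlled by the cost of the individuals that were cut.

This raises a question: *can a small random sample of anchors make clustering nearly lossless, whatever the embedding is?*

In fixed dimension it can. We use the anchors to estimate how many accounts cross each part of each cluster boundary. A soft weighting makes an individual of diameter $\delta$ contribute variance roughly proportional to $(\delta/s)^2$ to the counts at scale $s\ge\delta$. The counts are integers, so rounding turns this variance into a bound on the absolute error. One error costs about $s^p$ to repair, and $(\delta/s)^2s^p\le\delta^p$ holds for all $s\ge\delta$ exactly when $p\le2$.

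The contributions are as follows.

- **Approximation schemes (Theorem 1).** Fix $M$, the dimension, $\varepsilon$ and the known anchor rate $\theta>0$. We come within $1+\varepsilon$ of the cost of the ground truth, in polynomial time for $1\le p<2$ and quasi-polynomial time for $p=2$. The time remains quasi-polynomial for $\theta=1/\mathrm{polylog}\,n$.
- **Anchors are necessary (Theorem 2a).** Without them, no $p>1$ admits a polynomial-time scheme in $\mathbb R^3$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
- **Squared distance is the threshold (Theorem 2b).** Under randomized Gap-ETH, for every $p>2$ a small constant anchor rate does not give even a quasi-polynomial scheme.

These are complexity results about the grouping step. The embedding is an input, the guarantee concerns cost, and the running time is not practical.

## 2 PROBLEM DEFINITION

We are given $M\ge2$ embedded networks. They are nonempty multisets $X_1,\dots,X_M$ in $\mathbb R^d$, with $n$ accounts in total. An *individual* is a tuple $(x_1,\dots,x_M)$ with $x_m\in X_m\cup\{\bot\}$ and not all entries $\bot$. The symbol $\bot$ marks a missing account. A *reconciliation* is a multiset of individuals that uses every account exactly once, so it is globally consistent by definition.

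Fix $p\ge1$ and a penalty $\tau\in(0,\infty]$. Define the symmetric *pair values* $\gamma(x,y)=|x-y|$, $\gamma(x,\bot)=\tau$ and $\gamma(\bot,\bot)=0$, where $|\cdot|$ is the Euclidean norm. For a multiset $R$ of tuples, put

$$\mathrm{cost}(R)=\sum_{(x_1,\dots,x_M)\in R}\ \sum_{a<b}\gamma(x_a,x_b)^p .$$

The choice $\tau=\infty$ forces full overlap. With $p=2$ it gives the problem of [3].

**Problem Definition.** An unknown reconciliation $R^*$, the *ground truth*, has finite cost $K$. Each of its individuals is revealed as an *anchor* independently with probability $\theta$. Given the networks, $\theta$ and the anchors, find a reconciliation that contains the anchors and costs at most $(1+\varepsilon)K$.

The networks and $R^*$ are arbitrary, but are fixed before the anchors are drawn. If $R^*$ is optimal, this is the usual approximation guarantee. Individuals that are not anchors are *hidden*. We write $X_m^\circ$ for their accounts in network $m$, which the algorithm knows, and $K^\circ$ for their cost.

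Real arithmetic and uniform sampling count as single operations. Logarithms have base 2. In Sections 3–5 we assume $1\le p\le2$ and set $\eta=\varepsilon/16$, and all constants in $O(\cdot)$ are absolute.

| Symbol | Meaning |
|---|---|
| $\delta_i$ | $p$-th root of the cost of true individual $i$ |
| $C,\ \ell$ | a cluster and its side length |
| $Q,\ s$ | a probe and its side length |
| $A^*_{C,m}$ | hidden accounts of network $m$ assigned to $C$ |
| $W$ | resolution parameter, a power of two |

TABLE 1: Notation

## 3 MODELING: ANCHORED COUNTING

### 3.1 Normalization

If $K=0$, the multisets $X_m^\circ$ coincide and the task is trivial. Otherwise let $\kappa$ be the largest pair value in $R^*$. We try all $O(n^2)$ possibilities for $\kappa$ and keep the cheapest output. A reconciliation has at most $nM$ nonzero pair values, so $\kappa\le K^{1/p}\le nM\kappa$.

Let $U=3nM\kappa$. Replace $\tau$ by $\min(\tau,U)$. In each coordinate, shrink to length $U$ every longer gap between consecutive values. Pair values below $U$ are unchanged, and the others remain at least $U$. Hence a reconciliation of cost below $U^p$ in either instance has the same cost in both.

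Next let $h=\eta\kappa/(nM\sqrt d)$. Round each coordinate to the nearest multiple of $h$, and round $\tau$ up to a multiple of $h$. Each pair value changes by at most $\sqrt d\,h$. By Minkowski's inequality,

$$\mathrm{cost}(R)^{1/p}\ \text{changes by at most}\ \eta K^{1/p}\ \text{for every reconciliation }R. \tag{1}$$

After rescaling and translating, the accounts lie in $\{0,\dots,\Delta-1\}^d$, with $1\le\tau\le\Delta$ and $K^{1/p}\le\Delta$. Here $\Delta=(nd/\eta)^{O(1)}$ is a power of two. We work in this instance until the proof of Theorem 1, and put $L=1+\log\Delta$.

For a true individual $i$, let $\delta_i$ be the $p$-th root of its cost, so that $\sum_i\delta_i^p=K$. Its accounts are within distance $\delta_i$ of one another. If one of them is missing, then $\delta_i\ge\tau$. The *leader* $z_i$ is its account in the lowest-numbered network that it joins.

### 3.2 Clusters and Probes

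Draw independent uniform shifts $u,v\in[0,\Delta)^d$. For $\ell,s\in\{1,2,4,\dots,\Delta\}$:

- the *clusters* of side $\ell$ are the half-open cells of the grid $u+\ell\mathbb Z^d$;
- the *probes* of side $s$ are the half-open cells of the grid $v+s\mathbb Z^d$.

The clusters that contain an account, together with an added root, form a tree under inclusion. Each node has at most $2^d$ children.

The *home* of individual $i$ is the smallest cluster of side at least $\delta_i$ that contains $z_i$. Let $R^*_C$ be the multiset of hidden individuals with home $C$, and $R^*_{C,m}$ the multiset of their accounts in network $m$.

For $C$ of side $\ell$, let $A^*_{C,m}$ be the multiset of network-$m$ accounts of the hidden individuals with $z_i\in C$ and $\delta_i\le\ell$. These accounts lie in the concentric closed cube $C^+$ of side $3\ell$. At the root put $A^*_{C,m}=X_m^\circ$ and $R^*_C=\emptyset$. Viewing multisets as counting measures, we have at every node

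$$A^*_{C,m}=R^*_{C,m}+\sum_{C'\text{ child of }C}A^*_{C',m}. \tag{2}$$

### 3.3 The Estimator

Fix $m$, $\ell$ and $s\le\min(\ell,\tau)$. We want to estimate the integer vector $N$ with entries $N(C,Q)=A^*_{C,m}(Q)$, indexed by clusters of side $\ell$ and probes of side $s$.

Let $e(x,y)$ be the unit vector indexed by the cluster of $x$ and the probe of $y$. Let $\alpha(x)$ be the distance from $x$ to the nearest hyperplane of the cluster grid, and let $\beta(x)$ be the same distance for the probe grid. Define the soft weight

$$\psi(x)=\max\left\{0,\ \frac{\beta(x)-\alpha(x)}{\beta(x)+\alpha(x)}\right\}.$$

To see its purpose, take two nearby points $x,y$. Where $\psi$ is close to 1 they tend to share a probe, and then $e(x,y)=e(x,x)$. Where $\psi$ is close to 0 they tend to share a cluster, and then $e(x,y)=e(y,y)$. In either case the pair can be counted without knowing who is matched to whom.

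Let $x_i$ and $y_i$ be the accounts of individual $i$ in networks $1$ and $m$. Its *residual* is

$$\rho_i=\mathbf 1[\delta_i\le\ell]\,e(z_i,y_i)-\psi(x_i)\,e(x_i,x_i)-(1-\psi(y_i))\,e(y_i,y_i),$$

where any term involving a missing account is zero. Then $N=N_0+\sum_{i\text{ hidden}}\rho_i$, with

$$N_0=\sum_{x\in X_1^\circ}\psi(x)\,e(x,x)+\sum_{y\in X_m^\circ}(1-\psi(y))\,e(y,y).$$

Both $N_0$ and the residuals of the anchors are computable. We set

$$\widetilde N=N_0+\frac{1-\theta}{\theta}\sum_{i\text{ anchor}}\rho_i \tag{3}$$

and obtain $\widehat N$ by rounding each entry of $\widetilde N$ to a nearest integer. We write $N^{m,\ell,s}$ and $\widehat N^{m,\ell,s}$ when the parameters vary.

## 4 OPTIMIZATION: RECONCILING ON THE CLUSTER TREE

### 4.1 Problem Reformulation

Let $\mathcal S$ be the set of powers of two in $[1,\tau]$. For a signed counting measure $\mu$ on $\mathbb Z^d$, define

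$$\|\mu\|_*=\sum_{s\in\mathcal S}s^p\sum_{Q\text{ of side }s}|\mu(Q)| .$$

The constraint that every account is used once can be replaced by a penalty in this norm. Put $\Lambda=8dM/\eta$.

**Lemma 1.** Let $R$ be any multiset of tuples with entries in $\mathbb Z^d\cup\{\bot\}$, and let $R_m$ be the multiset of its $m$-th entries other than $\bot$. In polynomial time one can compute a reconciliation $R'$ of $X_1^\circ,\dots,X_M^\circ$ with

$$\mathrm{cost}(R')\le(1+\eta)\Big(\mathrm{cost}(R)+\Lambda\sum_m\|X_m^\circ-R_m\|_*\Big).$$

*Proof.* Fix $m$ and let $\mu=X_m^\circ-R_m$. For $s\in\mathcal S$ in increasing order, match as many remaining entries of $R_m$ as possible to remaining accounts of $X_m^\circ$ in the same probe of side $s$. Pairs matched at side 1 coincide. After side $s$, exactly $\sum_Q|\mu(Q)|$ objects are unmatched.

A pair matched at side $2s$ has $\gamma^p\le(2\sqrt d\,s)^p\le4ds^p$. At the last side $s$ we have $\tau^p\le4s^p$. So the sum of $\gamma^p$ over matched pairs, plus $\tau^p$ for each object left unmatched, is at most $4d\|\mu\|_*$.

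Do this for every $m$. Replace each matched entry by its partner and each unmatched entry by $\bot$. Make each unmatched account a new individual, regarded as a modified all-$\bot$ tuple. Discarding empty tuples gives $R'$.

Suppose that two entries $x,y$ of a tuple become $x',y'$. Then

$$\gamma(x',y')\le\gamma(x,y)+\gamma(x,x')+\gamma(y,y').$$

Indeed, if $x',y'$ are both points, so were $x,y$, and this is the triangle inequality. If exactly one of $x',y'$ is $\bot$, some term on the right equals $\tau$. If both are $\bot$, the left side is zero.

Each entry lies in $M-1$ pairs, and $(a+b)^p\le2a^p+2b^p$. Minkowski's inequality therefore gives

$$\mathrm{cost}(R')^{1/p}\le\mathrm{cost}(R)^{1/p}+\Big(8dM\sum_m\|X_m^\circ-R_m\|_*\Big)^{1/p}.$$

Finally use $(a+b)^p\le(1+\eta)a^p+(1+1/\eta)b^p$, which holds by convexity for $1\le p\le2$. ∎

### 4.2 Account Subproblem

For a cluster $C$ of side $\ell$, put $\sigma=\max(1,\ell/W)$. At most $(5W)^d$ probes of side $\sigma$ meet $C^+$. The *profile* of a multiset in $C^+$ is the vector of its counts in these probes. We consider only profiles with entries at most $n$. Two multisets with equal profiles have equal counts in every probe of side at least $\sigma$.

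For each $m$ we build a list $\mathcal A_{C,m}$. For each attainable profile, the list holds one sub-multiset $A$ of $X_m^\circ\cap C^+$ that has this profile and minimizes

$$\sum_{s\in\mathcal S,\ s<\sigma}s^p\sum_{Q\text{ of side }s}\big|A(Q)-\widehat N^{m,\ell,s}(C,Q)\big| . \tag{4}$$

This is a polynomial-time dynamic program on the probe tree. For every occupied probe and every $j\le n$, it records the best way to select $j$ accounts there. Unoccupied probes contribute a constant.

### 4.3 Individual Subproblem

We also build a list $\mathcal R_C$. Consider multisets of tuples whose $m$-th entries are $\bot$ or positions in $X_m^\circ\cap C^+$, with repetition allowed. Such a multiset has $M$ profiles, one per network. For each attainable choice of these profiles, $\mathcal R_C$ holds one cheapest multiset. All of them are found by a shortest-path computation whose vertices are the choices of profiles and whose arcs add one tuple.

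### 4.4 The Algorithm

At the root, let $\mathcal A_{C,m}=\{X_m^\circ\}$ and $\mathcal R_C=\{\emptyset\}$. We choose $A_{C,m}\in\mathcal A_{C,m}$ and $R_C\in\mathcal R_C$ at all nodes so as to minimize

$$\Phi=\sum_C\mathrm{cost}(R_C)+\Lambda\sum_{C,m}\Big\|A_{C,m}-R_{C,m}-\sum_{C'\text{ child of }C}A_{C',m}\Big\|_* . \tag{5}$$

A subtree interacts with the rest of the tree only through the tuple $(A_{C,m})_m$ at its top. Hence (5) can be minimized exactly from the leaves upward, and clusters of the same side can be processed in parallel.

---

**Algorithm 1: Anchored Reconciliation** (for one value of $\kappa$)

**Input:** $X_1,\dots,X_M$, the anchors, $\theta$, $\varepsilon$
**Output:** a reconciliation containing the anchors

1. Normalize the instance and draw the two grids.
2. Compute the rounded estimates $\widehat N$ from (3).
3. Build the lists $\mathcal A_{C,m}$ and $\mathcal R_C$.
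4. Minimize (5) on the cluster tree.
5. Apply Lemma 1 to $R=\sum_CR_C$, and add the anchors.

---

For each $m$, the measures inside the norms in (5) sum to $X_m^\circ-R_m$. By the triangle inequality and Lemma 1, the output costs at most

$$(K-K^\circ)+(1+\eta)\min\Phi . \tag{6}$$

### 4.5 Computational Complexity

A cluster has at most $P=(n+1)^{(5W)^d}$ profiles. At each node, step 4 enumerates the node's own state, a member of $\mathcal R_C$ and the states of at most $2^d$ children. This gives at most $P^{M(2^d+2)}$ combinations. There are at most $nL+1$ nodes, so the total time is

$$n^{O(M(10W)^d)}\,L^{O(1)}. \tag{7}$$

## 5 APPROXIMATION ANALYSIS

Lemmas 2–4 bound the residuals, the counting errors and the minimum of (5). The approximation theorem then follows.

**Lemma 2.** Let $s\le\min(\ell,\tau)$ and $\delta=\delta_i$. If $\delta=0$, then $\rho_i=0$. Otherwise, over the random shifts,

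$$\mathbb E\|\rho_i\|_2^2\le\begin{cases}36\,d\,\min(1,\delta/\ell)&\text{if }\delta\ge s,\\[4pt]784\,d^2\,\dfrac{\delta^2}{s\ell}\Big(3+\log\dfrac s\delta\Big)&\text{if }\delta<s.\end{cases}$$

*Proof.* The case $\delta=0$ is immediate. We always have $\|\rho_i\|_2\le3$. The functions $\alpha$ and $\beta$ are 1-Lipschitz, and $\beta\le s/2$. At a fixed point they are independent, and

$$\Pr[\alpha\le t]\le2dt/\ell,\qquad\Pr[\beta\le t]\le2dt/s. \tag{8}$$

Suppose that $\delta\le\ell$ and $\alpha(z_i)>\delta+s$. Then all accounts of $i$ lie in one cluster and have $\psi=0$. Therefore

$$\delta\le\ell\ \text{ and }\ \rho_i\ne0\quad\Longrightarrow\quad\alpha(z_i)\le\delta+s. \tag{9}$$

*Case $\delta\ge s$.* If $\delta>\ell$, the claim follows from $\|\rho_i\|_2\le3$. Otherwise (8) and (9) give $\Pr[\rho_i\ne0]\le4d\delta/\ell$, which proves it.

*Case $0<\delta<s$.* Since $\delta<\tau$, no account is missing and $z_i=x_i$. Write $x=x_i$, $y=y_i$ and $r=\alpha(x)+\beta(x)$. Then

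$$\begin{aligned}\rho_i={}&\psi(x)\,[e(x,y)-e(x,x)]+(1-\psi(x))\,[e(x,y)-e(y,y)]\\&+(\psi(y)-\psi(x))\,e(y,y).\end{aligned}$$

The first bracket vanishes unless $x$ and $y$ lie in different probes. In that case $\beta(x)\le\delta$, so $\psi(x)\le\delta/r$. The second bracket vanishes unless they lie in different clusters. In that case $\alpha(x)\le\delta$, so $1-\psi(x)\le2\delta/r$.

For the last term, let $f=\beta/(\alpha+\beta)$, so that $\psi=\max(0,2f-1)$. We have

$$|f(x)-f(y)|=\frac{\big|(\beta(x)-\beta(y))\,\alpha(y)+\beta(y)\,(\alpha(y)-\alpha(x))\big|}{r\,(\alpha(y)+\beta(y))}\le\frac\delta r .$$

The three terms together have norm at most $(3\sqrt2+2)\delta/r$. Hence $\|\rho_i\|_2\le7\min(1,\delta/r)$. By (9), $\rho_i=0$ when $r>3s$.

Independence and (8) give $\Pr[r\le t]\le4d^2t^2/(s\ell)$. Consequently

$$\mathbb E\|\rho_i\|_2^2\le49\sum_{k\ge0:\ 2^k\delta\le3s}4^{-k}\,\Pr[r\le2^{k+1}\delta].$$

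There are at most $3+\log(s/\delta)$ summands, and each is at most $16d^2\delta^2/(s\ell)$. ∎

Put $\Gamma=\min\{1/(2-p),\,L\}$, so that $\Gamma=L$ when $p=2$. Define the total counting error

$$\Xi=\sum_m\ \sum_{s\in\mathcal S}\ \sum_{\ell>Ws}s^p\,\big\|\widehat N^{m,\ell,s}-N^{m,\ell,s}\big\|_1 .$$

**Lemma 3.** Over the shifts and the anchors, $\displaystyle\mathbb E\,\Xi=O\Big(\frac{Md^2\Gamma^2}{\theta\sqrt W}\Big)K$.

*Proof.* Let $\xi_i$ indicate that $i$ is an anchor. By (3),

$$\widetilde N-N=\sum_i(\xi_i/\theta-1)\,\rho_i .$$

The residuals do not depend on which individuals are anchors. The coefficients are independent, with mean zero and variance at most $1/\theta$.

Let $j$ be an integer, $t$ a real number and $\hat t$ an integer nearest to $t$. Then $|\hat t-j|\le4(t-j)^2$, because the left side is zero if $|t-j|<1/2$ and is at most $2|t-j|$ in any case. Hence

$$\mathbb E\|\widehat N-N\|_1\le\frac4\theta\sum_i\mathbb E\|\rho_i\|_2^2 . \tag{10}$$

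Fix $m$ and an individual with $\delta=\delta_i>0$. We sum $s^p\,\mathbb E\|\rho_i\|_2^2$ over the powers of two $s\in\mathcal S$ and $\ell>Ws$, using Lemma 2.

Since $\min(1,\delta/\ell)\le\sqrt{\delta/\ell}$, the scales $s\le\delta$ contribute at most

$$O(d)\sum_{s\le\delta}s^p\sqrt{\frac{\delta}{Ws}}=O\Big(\frac{d\,\delta^p}{\sqrt W}\Big).$$

The scales $s>\delta$ contribute at most

$$O\Big(\frac{d^2\delta^p}{W}\Big)\sum_{s\in\mathcal S,\ s>\delta}\Big(\frac\delta s\Big)^{2-p}\Big(3+\log\frac s\delta\Big)\le O\Big(\frac{d^2\delta^p}{W}\Big)\sum_{k=0}^{L}(k+4)\,2^{-(2-p)k}.$$

The last sum is $O(\Gamma^2)$. Now apply (10) and sum over $i$ and $m$. ∎

**Lemma 4.** $\min\Phi\le K^\circ+\Lambda\,(4\,\Xi+8MK/W)$.

*Proof.* At each node choose the list members $A_{C,m}$ and $R_C$ that have the same profiles as $A^*_{C,m}$ and $R^*_C$.

The multiset $A^*_{C,m}$ competes in the minimization (4), and it agrees with $A_{C,m}$ on all probes of side at least $\sigma$. By the triangle inequality, $\|A_{C,m}-A^*_{C,m}\|_*$ is at most twice the value of (4) at $A^*_{C,m}$. Therefore

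$$\sum_{C,m}\|A_{C,m}-A^*_{C,m}\|_*\le2\,\Xi .$$

Similarly $\mathrm{cost}(R_C)\le\mathrm{cost}(R^*_C)$, and the right sides sum to $K^\circ$. Equal profiles also give

$$\|R_{C,m}-R^*_{C,m}\|_*\le2\,|R^*_C|\sum_{s<\sigma}s^p .$$

This is zero if $\ell\le W$. Otherwise it is at most $2|R^*_C|(\ell/W)^p$, and every individual with home $C$ has $\ell<2\delta_i$. The sum over $C$ and $m$ is therefore at most $8MK/W$.

Subtract (2) inside each norm of (5). Each difference $A_{C,m}-A^*_{C,m}$ occurs at most twice, and each difference $R_{C,m}-R^*_{C,m}$ occurs once. ∎

**Theorem 1.** Let $1\le p\le2$ and $\varepsilon,\theta\in(0,1]$. For every input and every ground truth of finite cost $K$, the algorithm returns a reconciliation containing the anchors. With probability at least $1-\varepsilon$ over the anchors and the shifts, its cost is at most $(1+\varepsilon)K$. The running time is

$$n^{(MdG/(\varepsilon\theta))^{O(d)}},\qquad G=\min\Big\{\frac1{2-p},\ \log n\Big\}.$$

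For fixed $M,d,\varepsilon,\theta$ and $p$, this is polynomial if $p<2$ and quasi-polynomial if $p=2$.

*Proof.* Consider the run with the correct $\kappa$, a value that does not depend on the anchors. By Lemma 3 we can choose a power of two $W$ with

$$\sqrt W=O\big(M^2d^3\Gamma^2/(\theta\eta^3)\big)$$

such that $\Lambda(4\Xi+8MK/W)$ has expectation at most $\eta^2K$. By Markov's inequality, this quantity is at most $\eta K$ with probability at least $1-\eta$. In that event, Lemma 4 and (6) show that the output costs at most $(1+\eta)^2$ times the ground truth in the normalized instance.

Now let $K$ denote the original cost again. Apply (1) to the ground truth and to the output. Before rounding, the output satisfies $\mathrm{cost}^{1/p}\le(1+\eta)^4K^{1/p}$. Its cost is thus at most $(1+\eta)^8K\le(1+\varepsilon)K<U^p$, so it has the same cost in the original instance.

The time bound follows from (7) and $L=O(\log(nd/\varepsilon))$. ∎

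## 6 LIMITS OF SUPERVISION

### 6.1 Motivation

Theorem 1 uses anchors and requires $p\le2$. One construction shows that neither condition can be dropped. In this section $M=d=3$ and $\tau=\infty$.

An instance of *Gap-3DM* has three classes of $q$ elements and a set of triples, each containing one element of every class. Each element lies in at most $b$ triples. A YES instance has a perfect matching. In a NO instance, every matching has at most $(1-\zeta)q$ triples. Petrank [17] proved that distinguishing the two cases is NP-hard for some constants $b$ and $\zeta\in(0,1)$.

**Hypothesis E.** For some constants $b$, $\zeta$ and $c>0$, no bounded-error randomized algorithm solves Gap-3DM in time $O(2^{cq})$.

This follows from randomized Gap-ETH [19], since the reductions in [17], [18] have linear size.

### 6.2 Construction

Number the vertices and the edges of the element–triple incidence graph, and let $E$ be the number of edges. Draw vertex $v$ as the segment from $(v,1,0)$ to $(v,E,0)$. Draw edge number $j$, with ends $v$ and $w$, as the polygonal path

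$$(v,j,0)\to(v,j,1)\to(w,j,1)\to(w,j,0).$$

For an integer $g\ge2$, scale the drawing by $H=7qg$. From the first vertical leg of every edge, delete the open part between heights $g$ and $2g$.

The drawing falls into one connected *piece* for each vertex. Disjoint straight segments of the scaled drawing are at distance at least $H$. So pieces of nonadjacent vertices are at distance at least $H$, and pieces of adjacent vertices are at distance $g$.

Let $Z$ be the set of integer points of the drawing, so that $|Z|\le g\cdot q^{O(1)}$. Let $o_v=(Hv,H,0)$. For an integer $k\ge0$, give each network $B=20k+3$ accounts at every point of $Z$. For each element $v$ of class $m$, give network $m$ one extra account at $o_v$.

**Lemma 5.** In a NO instance, every reconciliation costs at least $(6+\zeta)qg^p$.

*Proof.* Since $H^p\ge7qg^p$, we may assume that no individual meets two nonadjacent pieces. The incidence graph is bipartite, so each individual meets one piece or two adjacent pieces. In the second case it costs at least $2g^p$, and we mark the corresponding edge.

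Each component of the graph of marked edges contains equally many accounts of the three networks. It therefore has the same number $a$ of elements from each class. If $a\ge1$, it has $t\ge a$ triples and at least $3a+t-1$ edges.

The components with $a\ge1$ and $t=1$ form a matching. The other components with $a\ge1$ thus have $\sum a\ge\zeta q$, and each of them satisfies $t-1\ge a/2$. So at least $3q+\zeta q/2$ edges are marked. ∎

An individual has *type* $(x,y,m)$ if its account in network $m$ is at $y$ and its other two accounts are at $x\ne y$. The type is a *unit type* if $x,y\in Z$ and $|x-y|=1$. An individual is *resting* if its three accounts coincide. Let $\deg(x)\le6$ be the number of points of $Z$ at distance 1 from $x$.

**Lemma 6.** Every perfect matching yields a reconciliation consisting of:

1. for each element, one *jump* individual across the gap of the edge to its matched triple;
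2. either $k$ or $k+1$ individuals of each unit type;
3. at each $x\in Z$, a number of resting individuals within 3 of $B-3k\deg(x)$.

Its cost is at most $6qg^p+36(k+1)|Z|$.

*Proof.* Start with $k$ individuals of every unit type. They use $3k\deg(x)$ accounts of each network at $x$.

For each element $v$ of class $m$, matched by triple $t$, walk from $o_t$ to $o_v$ along the drawing, taking unit steps and one step across the gap. Add an individual of type $(x,y,m)$ for every step $x\to y$. Walks of the same class are disjoint.

Let $\mathrm{out}(x)\le3$ count the steps leaving $x$. The added individuals use $\mathrm{out}(x)$ accounts of network $m$ at $x$, with two exceptions. They use one more at $o_v$ for $v$ in class $m$, which is the extra account. They use one fewer at $o_t$ for each matched triple $t$, in all three networks. So equally many accounts of each network remain at every point, and we group them into resting individuals.

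There are $3q$ jumps of cost $2g^p$. There are at most $18|Z|$ unit types, each of cost 2. ∎

Call an algorithm *$\varepsilon$-accurate* if, for every input and ground truth, it returns a reconciliation of cost at most $(1+\varepsilon)K$ with probability at least $2/3$.

**Theorem 2.** Let $M=d=3$ and $\tau=\infty$.

(a) There is $\varepsilon_0>0$ such that, for every fixed $p>1$ and with no anchors, no polynomial-time algorithm is $\varepsilon_0$-accurate unless $\mathsf{NP}\subseteq\mathsf{BPP}$. No quasi-polynomial algorithm is $\varepsilon_0$-accurate unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms.

(b) Under Hypothesis E, there are $\varepsilon_0,\theta_0>0$ such that, for every fixed $p>2$ and $\theta\in(0,\theta_0]$, no $\varepsilon_0$-accurate algorithm runs in time $2^{n^{o(1)}}$.

*Proof.* Let $\varepsilon_0=\zeta/14$. We will arrange that $n=q^{O(1)}$ and

$$36(k+1)|Z|\le\zeta qg^p/2. \tag{11}$$

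In a YES instance, take the reconciliation of Lemma 6 as the ground truth. Then $(1+\varepsilon_0)K<(6+\zeta)qg^p$. By Lemma 5, any reconciliation this cheap certifies that the instance is not a NO instance.

(a) Take $k=0$. Since $p>1$, condition (11) holds for some $g=q^{O(1)}$. An $\varepsilon_0$-accurate algorithm then decides Gap-3DM.

(b) Take $k=c_0|Z|$ for a large integer constant $c_0$. The left side of (11) is at most $g^2q^{O(1)}$. Since $p>2$, condition (11) again holds for some $g=q^{O(1)}$. It remains to simulate the anchors without knowing the matching. Assume $\theta\le1/2$.

For each unit type, draw $\mathrm{Bin}(k,\theta)$ anchors. At each point $x$, draw $\mathrm{Bin}(B-3k\deg(x),\theta)$ resting anchors. We compare these counts with the true ones.

The likelihood ratio of $\mathrm{Bin}(j,\theta)$ to $\mathrm{Bin}(j+1,\theta)$ at the value $a$ is $(j+1-a)/((j+1)(1-\theta))$. Their $\chi^2$-divergence is therefore

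$$\frac{\theta}{(j+1)(1-\theta)}\le\frac1j,$$

which also bounds their squared Hellinger distance. By Lemma 6, each true binomial parameter is within 3 of the simulated one, and both are at least $k$. Squared Hellinger distance is subadditive over independent coordinates, so it is $O(|Z|/k)$ in total. For large $c_0$, the total variation distance is at most $0.01$.

For the jumps, select each element independently with probability $\theta$. Give up if more than $30\theta q$ elements are selected, which has probability at most $0.1$. Otherwise try all choices of a triple for each selected element, and declare the corresponding jumps to be anchors. There are at most $b^{30\theta q}$ choices, and one of them agrees with the perfect matching. Run the algorithm on each choice, within its time bound, and check every output.

In a YES instance we find a certificate with probability at least $2/3-0.11>1/2$. In a NO instance none exists. The time is $b^{30\theta q}\,2^{q^{o(1)}}$, which contradicts Hypothesis E when $\theta_0$ is small. ∎

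## 7 RELATED WORK

The results draw on three areas.

**Consistent matching of several sets.** The question comes from MASTER and MASTER+ [1], where the accuracy of clustering is supported by experiments. Constant-factor algorithms for multidimensional assignment go back to Bandelt, Crama and Spieksma [2]. Table 2 lists the closest guarantees for squared distances. The earlier algorithms need no anchors, and all but [7] apply in any dimension.

| Method | Guarantee | Restriction |
|---|---|---|
| Bandelt et al. [2] | $4-6/M$ | full overlap |
| Kuroki and Matsui [3] | $5/2-3/M$ | full overlap |
| Reference network [4] | $2$ | full overlap |
| Altschuler and Boix-Adserà [7] | exact | fixed $d$, fractional solutions |
| Ding and Xu [8] | $1+\varepsilon$, centroid cost | time exponential in the number of individuals |
| Theorem 1 | $1+\varepsilon$ against the ground truth | fixed $d$ and $M$, random anchors, quasi-polynomial time |

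TABLE 2: Guarantees for squared distances

Exact optimization is NP-hard already for three planar sets [5], and Böhm et al. [6] prove APX-hardness for related three-set clustering problems. Routing cables in $\mathbb R^3$ also gives a constant gap for a Steiner tree variant [20].

**Computing with partial labels.** Guarantees for reconciliation usually assume a random model of the graphs [10] or of the points [9], and they concern recovery of identities. Here only the choice of anchors is random. Our sampling model is the analogue of the partial predictions studied for Max-Cut and other constraint problems [11], [12]. Guessing advice under an exponential-time hypothesis, as in Theorem 2(b), also appears in [12].

**Geometric and statistical tools.** Dynamic programming on a randomly shifted grid is due to Arora [13]. The norm $\|\cdot\|_*$ is the $p$-th power version of the quadtree bound for transportation cost [14]. Formula (3) is a difference estimator from survey sampling [15]. Bounding an integer-valued defect by a quadratic energy has a continuous counterpart in the work of Bourgain, Brezis and Mironescu [16]. The new ingredient is the weight $\psi$ built from two independent grids, whose variance bound makes cluster boundaries learnable at all scales.

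## 8 CONCLUSION

In fixed dimension and for a fixed number of networks, any known constant rate of random anchors permits a consistent reconciliation within $1+\varepsilon$ of the cost of the ground truth. The time is polynomial below exponent 2 and quasi-polynomial at exponent 2. Under the stated complexity assumptions, anchors are necessary for every exponent above 1, and a small constant rate of them is insufficient above 2. Two questions remain open: whether polynomial time is possible at exponent 2, and what can be guaranteed when some anchors are wrong.
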